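# A Short Proof of the Error Bounds for Set-Valued Vector Quasi Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Gupta and Mehra proved three error bounds for set-valued vector quasi variational inequalities in terms of gap functions. We derive them from one theorem with a short proof. It rests on the fact that the quadratic inside the regularized gap function is, wherever it is nonnegative, no steeper than its linear part. The bounds apply to points of the constraint set at the solution, for a large enough regularization parameter, when the union of the operators is strongly monotone on a set containing the point and the solution. The constraint map is either fixed point symmetric or locally $\alpha$-Hölder with $\alpha\ge2$. In the Hölder case the operators must be locally bounded and the monotonicity modulus must exceed an explicit threshold, and we obtain a better constant than the original one. No convexity, closedness or compactness is used.

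**Keywords:** Vector Quasi Variational Inequality, Regularized Gap Function, Error Bound, Strong Monotonicity, Fixed Point Symmetry, Hölder Constraint Map

## 1. Introduction

Let $K,F_1,\dots,F_m:\mathbb R^n\rightrightarrows\mathbb R^n$ be set-valued maps, each $F_i$ having nonempty values, and put

$$F(x)=\prod_{i=1}^mF_i(x),\qquad F^u(x)=\bigcup_{i=1}^mF_i(x),\qquad \mathcal K=\{x\in\mathbb R^n\mid x\in K(x)\}.$$

A point $x^*\in\mathcal K$ solves the *set-valued vector quasi variational inequality* (SVQVI) if some $(f_1^*,\dots,f_m^*)\in F(x^*)$ satisfies

$$\max_{1\le i\le m}\langle f_i^*,y-x^*\rangle\ge0,\qquad\forall y\in K(x^*).\tag{1}$$

Equivalently, the vector of these $m$ inner products never lies in $-\operatorname{int}\mathbb R^m_+$. We write $\operatorname{sol}(SVQVI)$ for the set of solutions. For $m=1$ this is a scalar quasi variational inequality (QVI). For constant $K$ it is the vector variational inequality studied by Li and Mastroeni [1].

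The regularized gap function of a variational inequality goes back to Fukushima [2]. Under strong monotonicity, the classical way to get an error bound from it is to evaluate its defining supremum at the solution; see Taji, Fukushima and Ibaraki [3]. Taji [4] studied this function for QVIs, where the solution need not belong to $K(x)$. Aussel, Correa and Maréchal [5] dealt with this obstacle by assuming that $K$ is fixed point symmetric or locally Hölder. Related results appear in [6] [7] for scalar problems and in [8] [9] for vector problems.

Gupta and Mehra [10] carried both hypotheses over to SVQVI. Their main results are two error bounds under fixed point symmetry (Theorems 4.2 and 4.4 there) and one under the Hölder hypothesis (Theorem 5.1 there). Their proofs use compactness to select a minimizing element of $F(x)$. The Hölder proof then follows an index depending on the test point, estimates the linear and quadratic terms separately, expands a square, and absorbs the higher powers.

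In this paper one theorem replaces the three proofs. It keeps the classical estimate at the solution, and it uses a single identity for a gradient to carry that estimate to a nearby point of $K(x)$. None of the steps just listed is needed. In the Hölder case, with the notation and assumptions of Section 4, the constant improves from

$$\mu-ML\delta^{\alpha-2}-\frac{(L+1)^2}{2\theta}\qquad\text{to}\qquad\mu-ML\delta^{\alpha-2}-\frac1{2\theta},$$

and the restrictions $\alpha>2$, $\delta<1$ relax to $\alpha\ge2$, $\delta>0$. As in the proofs of [10], strong monotonicity must hold between the solution and the point being estimated. Remark 3.2 shows that assuming it only on $\mathcal K$, as one statement in [10] literally does, is insufficient.

Section 2 recalls the gap functions and proves the slope estimate. Section 3 contains the general error bound and the fixed point symmetric case. Section 4 treats the Hölder case. The proofs use no result from the references.

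## 2. Gap Functions

### 2.1. Classical and Regularized Gap Functions

Let $\theta\in(0,\infty]$, with $1/\infty=0$. For a given $x\in\mathbb R^n$ and any $p\in\mathbb R^n$, write

$$q_p(y)=\langle p,x-y\rangle-\frac1{2\theta}\|x-y\|^2 .$$

The gap functions of [10], with values in $[-\infty,+\infty]$, are

$$g_\theta(x)=\inf_{f\in F(x)}\ \sup_{y\in K(x)}\ \min_{1\le i\le m}q_{f_i}(y),\qquad g_\theta^{F_0}(x)=\inf_{p\in F_0(x)}\ \sup_{y\in K(x)}q_p(y),$$

where $F_0(x)$ consists of the convex combinations $\sum_i\lambda_if_i$ with $f\in F(x)$. Finite $\theta$ gives the regularized gap functions, and $\theta=\infty$ gives the classical ones, $g=g_\infty$ and $g^{F_0}=g^{F_0}_\infty$.

Since $q_p(y)$ is affine in $p$ and an average is at least a minimum, $g_\theta^{F_0}\ge g_\theta$. Thus every lower bound for $g_\theta$ also holds for $g_\theta^{F_0}$. The definition of $g_\theta$ shows that one test point suffices for such a bound:

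$$y\in K(x)\ \text{ and }\ q_p(y)\ge c\ \text{ for all }p\in F^u(x)\quad\Longrightarrow\quad g_\theta(x)\ge c.\tag{2}$$

### 2.2. A Slope Estimate

**Lemma 2.1.** Let $p,y,z\in\mathbb R^n$. If $q_p(z)>\|p\|\,\|y-z\|$, then

$$q_p(y)\ge q_p(z)-\|p\|\,\|y-z\|.$$

**Proof.** Squaring $\nabla q_p(w)=-p+(x-w)/\theta$ gives

$$\|\nabla q_p(w)\|^2=\|p\|^2-\frac2\theta\,q_p(w).\tag{3}$$

Hence $\|\nabla q_p\|\le\|p\|$ wherever $q_p\ge0$. Let $w$ be the first zero of $q_p$ on the segment from $z$ to $y$, or $w=y$ if there is none. Then $q_p\ge0$ on $[z,w]$, and the mean value theorem gives

$$q_p(w)\ge q_p(z)-\|p\|\,\|y-z\|>0.$$

So $w$ is not a zero, and therefore $w=y$. ∎

**Remark 2.1.** Identity (3) is a form of the completion of the square familiar from [2]. For $\theta=\infty$ the lemma is the Cauchy–Schwarz inequality, whose use in perturbing the feasible set of a gap function is standard; see, for example, [11, Section 2.3]. The lemma says that the same estimate survives regularization as long as the lower bound is positive. We are not aware of an earlier use of this observation for error bounds.

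## 3. Error Bounds

**Definition 3.1.** The map $F^u$ is *strongly monotone with modulus* $\mu>0$ on a set $S\subseteq\mathbb R^n$ if

$$\langle p-p',x-x'\rangle\ge\mu\|x-x'\|^2$$

whenever $x,x'\in S$, $p\in F^u(x)$ and $p'\in F^u(x')$.

### 3.1. The General Bound

**Theorem 3.1.** Let $x^*\in\operatorname{sol}(SVQVI)$, $x\in K(x^*)$, $\theta\in(0,\infty]$ and $\eta\ge0$. Assume that

1) $F^u$ is strongly monotone with modulus $\mu$ on $\{x,x^*\}$;

2) some $y\in K(x)$ satisfies $\|p\|\,\|y-x^*\|\le\eta\|x-x^*\|^2$ for all $p\in F^u(x)$;

3) $\rho=\mu-\eta-\dfrac1{2\theta}>0$.

Then

$$\|x-x^*\|\le\sqrt{\frac{g_\theta(x)}{\rho}}.$$

**Proof.** Put $r=\|x-x^*\|$. If $r=0$, apply (2) with the test point $x^*$ and $c=0$.

Let $r>0$. By (1), some $p^*\in F^u(x^*)$ has $\langle p^*,x-x^*\rangle\ge0$. Hence, by assumption 1),

$$\langle p,x-x^*\rangle\ge\mu r^2,\qquad\forall p\in F^u(x).\tag{4}$$

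Together with assumptions 2) and 3), this gives

$$q_p(x^*)-\|p\|\,\|y-x^*\|\ge\Big(\mu-\frac1{2\theta}-\eta\Big)r^2=\rho r^2>0.$$

Lemma 2.1 with $z=x^*$ yields $q_p(y)\ge\rho r^2$ for all $p\in F^u(x)$. By (2), $g_\theta(x)\ge\rho r^2$. ∎

**Remark 3.1.** Monotonicity enters only through (4). The weaker condition considered in [10, Remark 4.3] also implies (4), so that variant is covered as well.

### 3.2. Fixed Point Symmetric Constraints

**Definition 3.2.** [5] The map $K$ is *fixed point symmetric* if $x\in\mathcal K$ and $y\in K(x)$ together imply $x\in K(y)$.

**Theorem 3.2.** Let $x^*\in\operatorname{sol}(SVQVI)$. Assume that

1) $K$ is fixed point symmetric;

2) $F^u$ is strongly monotone with modulus $\mu$ on a set $S$ containing $x^*$.

Then, for all $x\in K(x^*)\cap S$ and $\theta>\frac1{2\mu}$,

$$\|x-x^*\|\le\sqrt{\frac{g(x)}{\mu}}\qquad\text{and}\qquad\|x-x^*\|\le\sqrt{\frac{g_\theta(x)}{\mu-\frac1{2\theta}}}.$$

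**Proof.** Symmetry gives $x^*\in K(x)$. Apply Theorem 3.1 with $y=x^*$ and $\eta=0$, taking $\theta=\infty$ for the first bound. ∎

When $S=\mathbb R^n$, or just $S\supseteq K(x^*)$, the bounds hold on all of $K(x^*)$. These are Theorems 4.2 and 4.4 of [10]. Corollary 4.2.1 there follows from $g^{F_0}\ge g$.

**Remark 3.2.** In [10], strong monotonicity is defined on $\mathbb R^n$ and is applied in the proofs to the pair $x,x^*$. The statement of Theorem 4.4 there, however, asks for it only on $\mathcal K$, and Theorem 4.2 can be read in the same way. Under that reading, Theorem 3.2 gives the bounds on $K(x^*)\cap\mathcal K$, and they can fail outside $\mathcal K$.

For example, take $n=m=1$, $F_1\equiv\{0\}$, $K(0)=\mathbb R$, and $K(x)=\{0\}$ for $x\ne0$. Then $K$ is fixed point symmetric, and $F^u$ is strongly monotone with any modulus on $\mathcal K=\{0\}$. The point $x^*=0$ is a solution and $1\in K(x^*)$, but $g_\theta(1)=-1/(2\theta)\le0$.

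## 4. The Hölder Assumption in Place of Symmetry

Below, $B(a,t)$ is the closed ball with center $a$ and radius $t$. Nothing changes if $B(x^*,\delta)$ is taken to be open throughout.

**Definition 4.1.** [5] The map $K$ is *locally $\alpha$-Hölder* at $x^*$, with constants $L,\delta>0$, if

$$K(x^*)\cap B(x^*,\delta)\subseteq K(x)+B\big(0,L\|x-x^*\|^\alpha\big),\qquad\forall x\in B(x^*,\delta).$$

**Theorem 4.1.** Let $x^*\in\operatorname{sol}(SVQVI)$. Assume that

1) $K$ is locally $\alpha$-Hölder at $x^*$ with constants $L,\delta$, where $\alpha\ge2$;

2) $\|p\|\le M$ for all $p\in F^u(x)$ and $x\in B(x^*,\delta)$;

3) $F^u$ is strongly monotone on $B(x^*,\delta)\cap K(x^*)$ with modulus $\mu>ML\delta^{\alpha-2}$.

Let $\theta\in(0,\infty]$ be such that $\rho=\mu-ML\delta^{\alpha-2}-\frac1{2\theta}>0$. Then

$$\|x-x^*\|\le\sqrt{\frac{g_\theta(x)}{\rho}},\qquad\forall x\in B(x^*,\delta)\cap K(x^*).$$

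Moreover, $x^*$ is the only solution in $B(x^*,\delta)\cap K(x^*)$.

**Proof.** Since $x^*\in K(x^*)\cap B(x^*,\delta)$, assumption 1) provides $y\in K(x)$ with

$$\|y-x^*\|\le L\|x-x^*\|^\alpha\le L\delta^{\alpha-2}\|x-x^*\|^2.$$

Apply Theorem 3.1 with $\eta=ML\delta^{\alpha-2}$. If $x$ is also a solution, then (1) at $x$ gives $g(x)\le0$, and the bound for $\theta=\infty$ forces $x=x^*$. ∎

**Corollary 4.1.1.** [10, Theorem 5.1] Let $x^*\in\operatorname{sol}(SVQVI)$, and let $K$ be locally $\alpha$-Hölder at $x^*$ with $\alpha>2$ and $\delta\in(0,1)$. Put

$$M=\sup\{\|p\|\mid p\in F^u(x),\ x\in B(x^*,1)\},$$

and let $F^u$ be strongly monotone with modulus $\mu>ML\delta^{\alpha-2}>0$. Then, for $\theta>\frac{(L+1)^2}{2(\mu-ML\delta^{\alpha-2})}$ and $x\in B(x^*,\delta)\cap K(x^*)$,

$$\|x-x^*\|\le\sqrt{\frac{g_\theta(x)}{\rho_\delta}},\qquad\text{where }\ \rho_\delta=\mu-ML\delta^{\alpha-2}-\frac{(L+1)^2}{2\theta}.$$

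**Proof.** The assumptions of Theorem 4.1 hold, and $0<\rho_\delta\le\rho$. ∎

**Remark 4.1.** For $\theta\ge1/\mu$, the constant $\rho$ in Theorem 4.1 cannot be replaced by a larger one depending only on $\mu,\theta,\alpha,\delta$ and the product $ML$.

To see this, fix these data with $\rho>0$ and $\kappa=ML>0$. Take $n=2$, $m=1$ and $c>0$, and set

$$M=c+\mu\delta,\qquad L=\frac\kappa M,\qquad F_1(x)=\{\mu x+(0,c)\},\qquad K(x)=[0,\infty)\times\{L\|x\|^\alpha\}.$$

The assumptions of Theorem 4.1 hold at the solution $x^*=0$. Let $x=(r,0)$ with $0<r<\delta$. The function $t\mapsto\mu rt-t^2/(2\theta)$ increases for $t\le r$, because $\theta\mu\ge1$. Hence the supremum defining $g_\theta(x)$ is attained at $y=(0,Lr^\alpha)$, and

$$\frac{g_\theta(x)}{r^2}=\mu-\frac1{2\theta}-cLr^{\alpha-2}-\frac{L^2r^{2\alpha-2}}{2\theta}.$$

As $c\to\infty$ and $r\to\delta$, we have $L\to0$ and $cL\to\kappa$, so this ratio tends to $\rho$.

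**Remark 4.2.** The proof in [10] asserts $\|y-x^*\|\le L\|x-x^*\|^\alpha$ for every $y\in K(x)$. This fails in the preceding example, where $K(x)$ is unbounded. The slip does not affect their theorem, since one such $y$ is enough.
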